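# Proportional Recapture and the Limits of Sales Based Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The sales based linear program of Gallego, Ratliff and Shebalov describes the achievable sales of a general attraction model with $O(n)$ inequalities, where $n$ is the number of products. The axiom behind that model has two parts. Closing products raises the demand for all open products by a common factor, and this factor has a particular form. We determine how small a formulation can be when only the first part, proportional recapture, is kept.

For regular models the threshold is exactly one half. A linear program of size $O(n^3)$ always captures half of the optimal revenue, while any larger fixed fraction can require exponential size. For random utility models, a fraction $1-\varepsilon$ is captured with size $2^{O(1/\varepsilon^2)}n\log n$, although the model may have exponentially many parameters. The order of the exponent is optimal. Using a recent theorem of Pelleriti and Pokutta, we construct such a model with $O(1/\varepsilon^2)$ products that requires size $2^{\Omega(1/\varepsilon^2)}$, even for semidefinite programs. The lower bounds concern formulations whose feasible region does not depend on the fares.

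## 1 Introduction

Planning models for network revenue management must describe the sales that can be achieved by varying the set of open products. The choice based linear program (CBLP) of Gallego et al. [11] does this with one variable for each offer set. Gallego, Ratliff and Shebalov [12] showed that under their general attraction model (GAM) it can be replaced by a sales based linear program (SBLP) of linear size. They obtained the GAM by weakening Luce's axiom, so that open products still share recaptured demand proportionally but the amount recaptured can be adjusted. They then chose an adjustment with one parameter per product. This paper asks how much of the SBLP depends on that last choice.

Exact compact formulations have since been found for the Markov chain model by Feldman and Topaloglu [7], and for a mixture of independent and logit demands by Cao, Rusmevichientong and Topaloglu [5]. Particular models with proportional recapture have also been studied. Wang [18] lets the size of the market depend on the total attraction offered. Bai et al. [2] add rank cutoffs to the logit model, prove that the assortment problem is NP-hard, and give an approximation scheme. Without parametric structure the known guarantees are much weaker. Berbeglia and Joret [4] show that revenue-ordered assortments can lose a factor logarithmic in the ratio of the extreme fares under regular choice. Aouad et al. [1] show that no constant factor is attainable in polynomial time for general random utility models unless P = NP.

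Our first result concerns models with proportional recapture that are regular, meaning that opening a product never increases the probability of another alternative. These two properties yield a constant factor, and the best constant is one half. This holds both for formulations of polynomial size and for assortment algorithms that evaluate polynomially many offer sets.

Our second result concerns models with proportional recapture in which customers maximize a random utility. Here the factor of two disappears. For every fixed accuracy there is a formulation within a factor $O(\log n)$ of the size of the SBLP. The worst-case cost of accuracy $\varepsilon$ is a factor $2^{\Theta(1/\varepsilon^2)}$. To our knowledge, neither threshold was known.

The main new step is a martingale estimate which shows that recapture in any such model is governed by a matrix of bounded trace. The other tools are borrowed:

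- the flow description of random utility (Falmagne [6], Fiorini [9]);
- low-rank enumeration (Frieze and Kannan [10]) and pairwise rounding (Srinivasan [16]);
- hidden sets (Svitkina and Fleischer [17]) and the counting of formulations (Rothvoß [15]);
- random embeddings of Euclidean space into $\ell_1$ (Figiel, Lindenstrauss and Milman [8]).

We define the models in §2 and the formulations in §3. Regular models are treated in §4 and random utility models in §5. Conclusions are in §6, and all proofs are in the Appendix.

## 2 Proportional Recapture Models

Let $N=\{1,\dots,n\}$, and let $\pi_j(S)$ be the probability that product $j$ is bought when $S\subset N$ is offered. We assume that it is positive for $j\in S$ and zero otherwise. We write $\pi(S)\in\mathbb R^n$ for the vector of these probabilities, $\pi_0(S)$ for the no-purchase probability, $S'=N\setminus S$, and $v(S)=\sum_{j\in S}v_j$. The GAM is

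$$\pi_j(S)=\frac{v_j}{v_0+w(S')+v(S)},\qquad j\in S,$$

with $0\le w\le v$. We keep only the following consequence of Axiom 1′ in [12].

- **Axiom P:** For $S\subset T$, the ratio $\pi_j(T)/\pi_j(S)$ is the same for all $j\in S$.

We call such a model *proportional*. Taking $T=N$ shows that the axiom is equivalent to

$$\pi_j(S)=v_j\,g(S),\qquad j\in S,\tag{1}$$

for positive attractions $v_j$ and a positive function $g$ on the non-empty sets. We may replace $(v,g)$ by $(v/s,sg)$ for any $s>0$. The purchase probability is $\varphi(S)=v(S)g(S)$.

A model is *regular* if $\pi_j(T)\le\pi_j(S)$ whenever $S\subset T$ and $j\in S\cup\{0\}$. Under (1), this says that $g$ is non-increasing and $\varphi$ is non-decreasing. Consequently, for non-empty $A$ and $T$,

$$g(T)\ \ge\ g(A\cup T)\ \ge\ \frac{\varphi(A)}{v(A\cup T)}.\tag{2}$$

In a *random utility model* (RUM), the customer draws a strict ranking of $N\cup\{0\}$ and selects the highest alternative in $S\cup\{0\}$. Every RUM is regular.

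**Example 1 (Uncertain competitor).** In the competition model of [12, §A.1], suppose that the firm dominates on every product and that its competitor offers a random set $R$. The result is a proportional RUM with
$$g(S)=E\left[\frac1{v_0+v(S)+w(R\setminus S)}\right].$$
It is usually not a GAM, because $1/g$ need not be affine. More generally, any mixture of GAMs with a common $v$ is a proportional RUM.

To describe all proportional RUMs, define $m$ on the non-empty sets by $g(S)=\sum_{T\supset S}m(T)$. Put $m^+(N)=1$, and $m^+(T)=\sum_{j\notin T}v_jm(T\cup\{j\})$ for $T\ne N$. Let $\tau_j$ be independent exponential clocks with rates $v_j$, and let $\tau_S=\min_{j\in S}\tau_j$. Stopping times may use independent randomization.

**Proposition 1** *For a proportional model the following are equivalent.*

*(a) It is a RUM.*

*(b) $0\le v(T)m(T)\le m^+(T)$ for all non-empty $T$.*

*(c) There is a stopping time $\sigma$ with $g(S)=E[\sigma\wedge\tau_S]$ for all non-empty $S$.*

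Thus the customer inspects products in logit order and may give up according to any rule based on what she has seen.

**Example 2 (Rank cutoffs).** Let $\sigma$ be the earlier of the $k$-th ring and an independent exponential time, where $k$ may be random. This gives the model of [2].

## 3 Sales Based Formulations

The *sales polytope* of a model is $X=\operatorname{conv}\{\pi(S):S\subset N\}$. Consider independently managed market segments $l$ with sizes $D_l$, fares $p_l$ and consumption matrices $A_l\ge0$. With capacities $c$, the CBLP is

$$\max\Big\{\sum_lD_l\,p_l\cdot x_l\ :\ \sum_lD_lA_lx_l\le c,\ \ x_l\in X_l\Big\}.\tag{3}$$

A *$\beta$-formulation* is a polyhedron together with an affine image $Q$ of it that satisfies

$$\beta X\subset Q\subset X.$$

Its *size* is the number of inequalities of the polyhedron. A *semidefinite* $\beta$-formulation uses a linear matrix inequality instead, and its size is the order of the matrix. The SBLP is a 1-formulation of size $O(n)$ for the GAM.

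Replacing each $X_l$ in (3) by a $\beta$-formulation gives achievable sales and at least a fraction $\beta$ of the optimal value, for every network. For the converse, let $R^*(p)=\max_Sp\cdot\pi(S)$ be the value of the assortment problem.

**Proposition 2** *For a regular proportional model, $0\le x\le y\in X$ implies $x\in X$. Hence a vector $x\ge0$ lies in $X$ if and only if $p\cdot x\le R^*(p)$ for all $p\ge0$.*

Suppose that a polytope in $\mathbb R^n_+$ has optimal value between $\beta R^*(p)$ and $R^*(p)$ for every $p\ge 0$. Its downward closure is then a $\beta$-formulation with $2n$ more inequalities. Our lower bounds on linear formulations therefore apply already when capacities are infinite.

## 4 The Factor of Two for Regular Models

An assortment is *revenue-ordered* if it consists of all products whose fares exceed some threshold.

**Theorem 1** *Every regular proportional model has a $\frac12$-formulation of size $O(n^3)$. Moreover, for every $p\ge0$ some revenue-ordered assortment earns at least $R^*(p)/2$.*

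The formulation is the convex hull of at most $n^2$ copies of the scale and balance constraints of the SBLP. The next result shows that the constant cannot be improved. A *query* is an evaluation of $\pi(S)$ at one set $S$.

**Theorem 2** *Fix $0<\varepsilon<\frac12$ and let $n$ be sufficiently large. The following hold for regular proportional models with all $v_j=1$.*

*(a) Some such model has no $(\frac12+\varepsilon)$-formulation of size at most $2^{\varepsilon^2n/40}$.*

*(b) Suppose that a randomized algorithm finds, for each such model and with probability at least $\frac12$, an assortment that earns at least $(\frac12+\varepsilon)R^*(p)$. Then it needs more than $2^{\varepsilon^2n/40}$ queries in the worst case, even if $p$ takes only two values.*

The examples contain sets of products that recapture almost all of each other's demand. Offer sets that have little overlap with them reveal nothing about them.

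## 5 The Optimal Size for Random Utility Models

A proportional RUM cannot contain many unrelated sets of this kind. For $x\in\mathbb R^n$ let $z(x)=(\sqrt{v_j}\,x_j)_{j\in N}$, and put $z_S=z(1_S)$. For a positive semidefinite matrix $\Gamma$ write $\|z\|_\Gamma=(z^\top\Gamma z)^{1/2}$.

**Proposition 3** *There is an absolute constant $C$ with the following property. Take a proportional RUM, any scaling of $v$, and $0<\varepsilon\le\frac1{12}$. Call $S$ central if $|v(S)-1|\le6\varepsilon$. Then there is a positive semidefinite $\Gamma$ with $\operatorname{tr}\Gamma\le C$ such that all central $S,T$ satisfy*

$$g(T)\ \ge\ g(S)\big(1-C\varepsilon-\|z_S-z_T\|_\Gamma\big).\tag{4}$$

The estimate is relative, and it does not depend on $n$ or on how small the purchase probabilities are. Since $\Gamma$ has only $O(1/\varepsilon^2)$ eigenvalues above $\varepsilon^2$, that many linear statistics determine the recapture of a central set up to a factor $1\pm O(\varepsilon)$. Once these statistics are fixed, demands are nearly independent. This leads to the following formulation bound.

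**Theorem 3** *For every $0<\varepsilon<1$, every proportional RUM with $n\ge2$ products has a $(1-\varepsilon)$-formulation of size $2^{O(1/\varepsilon^2)}\,n\log n$. The implied constant is absolute.*

Our main lower bound matches the exponent.

**Theorem 4** *For every sufficiently small $\varepsilon>0$ there is a proportional RUM with $O(1/\varepsilon^2)$ products and all $v_j=1$ for which every linear or semidefinite $(1-\varepsilon)$-formulation has size $2^{\Omega(1/\varepsilon^2)}$. Each of its probabilities $\pi_j(S)$, $j\in S$, is within a factor $1\pm O(\varepsilon)$ of that of one multinomial logit model.*

For this model, a rescaled SBLP of linear size has error $O(\varepsilon)$. Reducing that error by a constant factor forces a size exponential in the number of products.

### 5.1 Computing the Formulation

The stopping rule in Proposition 1 need not be known in order to write down the program.

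**Proposition 4** *For fixed $\varepsilon$, a formulation as in Theorem 3 can be constructed from polynomially many exact queries. Apart from polynomially many arithmetic operations and square roots, the construction uses polynomially many linear systems, symmetric eigendecompositions and linear programs, each of polynomial dimension.*

## 6 Conclusions and Future Research

Proportional recapture with regularity supports a compact formulation that captures one half of the revenue, and no larger fixed fraction. With random utility it supports a formulation of nearly linear size at every fixed accuracy, at a worst-case cost of $2^{\Theta(1/\varepsilon^2)}$.

The construction in Theorem 3 is too large for direct use at high accuracy. It would be useful to know how much smaller it can be for an uncertain competitor, as in Example 1. We also do not know whether the factor $\log n$ is necessary, or whether sales data can replace the exact queries in Proposition 4.

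## A Appendix

The letters $C$ and $C'$ denote absolute constants that may change between occurrences. We use the theorem of Balas [3]: the convex hull of non-empty polytopes with formulations of sizes $q_i$ has a formulation of size at most $\sum_i(q_i+1)$.

### A.1 Proof of Proposition 1

**Proof:** Assume (a). For $j\in T$, let $q(j,T)$ be the probability that $j$ is ranked above $0$ and that the products ranked no higher than $j$ are exactly those in $T$. Then $\pi_j(S)=\sum_{T\supset S}q(j,T)$ for $j\in S$, so Möbius inversion gives $q(j,T)=v_jm(T)$. It follows that $m^+(T)$ is the probability that the ranking begins with the products of $T'$. Likewise, $v(T)m(T)$ is the probability that it does so and that the next alternative is a product. This proves (b).

Assume (b). At time zero and at each ring, let $T$ be the set of clocks that have not rung. Continue with probability $v(T)m(T)/m^+(T)$, stopping if $T=\emptyset$ or $m^+(T)=0$. By downward induction, state $T$ is reached with probability $m^+(T)$, and it is reached and continued from with probability $v(T)m(T)$. The expected time spent in $T$ before stopping is therefore $m(T)$. Summing over $T\supset S$ gives (c).

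Assume (c). Rank the products by their clocks and insert $0$ immediately after time $\sigma$. Clock $j$ has intensity $v_j$ until it rings. So for $j\in S$,
$$P(\tau_j=\tau_S\le\sigma)=v_jE[\sigma\wedge\tau_S]=\pi_j(S).$$
This proves (a). ∎

### A.2 Proofs of Proposition 2 and Theorem 1

**Proof:** We use the nested offer sets of [12, §5.2]. Given $x\ge0$, let $T_u=\{j:x_j>uv_j\}$ for $0\le u<\max_jx_j/v_j$. Offering $T_u$ for time $du/g(T_u)$ produces exactly the sales $x$. Hence

$$\int\frac{du}{g(T_u)}\le1\quad\Longrightarrow\quad x\in X.\tag{5}$$

If $x\le\pi(S)$, then $T_u\subset S$ and $u<g(S)$, so (5) applies. Scaling coordinates in each term of a convex combination shows that $X$ is downward closed. The second statement of Proposition 2 follows by separation.

For Theorem 1 and a non-empty set $A$, let $Q_A$ consist of the vectors $x\ge0$ such that, for some $t$,

$$x_j\le v_jt\quad(j\in N),\qquad v(A)\,t+\sum_{j\notin A}x_j\le\varphi(A).$$

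By (2), the integral in (5) is at most $\int_0^tv(A\cup T_u)\,du/\varphi(A)\le1$. Thus $Q_A\subset X$.

Classify the non-empty sets $T$ by their most attractive product $j$, with ties broken by index, and by $\lfloor v(T)/v_j\rfloor\in\{1,\dots,n\}$. In each class choose $A$ to maximize $\varphi$. For $T$ in the class of $A$,
$$v(A\cup T)\le v(A)+v(T)-v_j\le2v(T).$$
Taking $t=g(T)/2$ and using $\varphi(T)\le\varphi(A)$ shows that $\pi(T)/2\in Q_A$. The convex hull of these at most $n^2$ polytopes is the required formulation.

Finally, let $\rho$ be the best revenue of a revenue-ordered assortment, and put $r_j=p_jv_j$. Given $S\ne\emptyset$, let $u=\rho/\varphi(S)$ and $T=\{j:p_j>u\}$. By (2) we have $r(T)\le u\,v(S\cup T)$, which also holds if $T$ is empty. Subtracting $r(T\setminus S)\ge u\,v(T\setminus S)$ gives $r(S\cap T)\le u\,v(S)$. Since also $r(S\setminus T)\le u\,v(S)$, the revenue of $S$ is $r(S)g(S)\le2u\varphi(S)=2\rho$. ∎

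### A.3 Proof of Theorem 2

**Proof:** Let $k=\lfloor\varepsilon n/6\rfloor$. For a family $\mathcal F$ of $k$-subsets of $N$, define

$$g_{\mathcal F}(T)=\max\left\{\frac1{k+|T|},\ \max_{A\in\mathcal F}\frac{1-\varepsilon}{|A\cup T|}\right\}.$$

Each term is non-increasing in $T$. After multiplication by $|T|$, each term is non-decreasing and at most one. So $g_{\mathcal F}$ defines a regular proportional model.

Say that $T$ *detects* $A$ if $|A\cap T|>\varepsilon(k+|T|)$. This holds exactly when the term of $A$ exceeds the first term. For a uniformly random $A$, the threshold is at least six times the mean of $|A\cap T|$. The Chernoff bound for sampling without replacement therefore gives

$$P(T\text{ detects }A)\le2^{-\varepsilon k}\quad\text{for each fixed }T.\tag{6}$$

*Part (b).* Give product 1 the fare $k+1$ and all other products the fare 1. Take $\mathcal F=\{A\}$ with $A$ uniformly random. A set that does not detect $A$ earns at most 1. The set $A\cup\{1\}$ earns at least $(1-\varepsilon)(2k+1)/(k+1)$. Because $(\frac12+\varepsilon)(1-\varepsilon)>\frac12$, a successful output must detect $A$ when $n$ is large.

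Fix the coins of an algorithm that makes at most $q$ queries, and run it on $g_\emptyset$. By (6), the probability that one of its queries or its output detects $A$ is at most $(q+1)2^{-\varepsilon k}$. Otherwise its run on $g_{\{A\}}$ is identical and fails. Thus $q+1\ge2^{\varepsilon k-1}$, which proves (b).

*Part (a).* By (6) and a union bound, there is a family $\mathcal A$ of $M=\lfloor2^{\varepsilon k/2}\rfloor$ sets of size $k$, none of which detects another. For each $\mathcal F\subset\mathcal A$, let $Q_{\mathcal F}$ be a $(\frac12+\varepsilon)$-formulation of $g_{\mathcal F}$. For $A\in\mathcal A$ put
$$x^A=(\tfrac12+\varepsilon)(1-\varepsilon)\,1_A/k.$$
If $A\in\mathcal F$, then $x^A=(\frac12+\varepsilon)\pi(A)\in Q_{\mathcal F}$. If $A\notin\mathcal F$, regularity bounds the total sales of the products in $A$ by $\varphi(A)=\frac12$ under every offer set, so $x^A\notin Q_{\mathcal F}$. The formulations therefore realize all $2^M$ membership patterns on these points.

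Suppose that all of them have size at most $q$. Using the slacks as auxiliary variables, each can be written as $\{x:\exists y\in\mathbb R^q,\ By\le b-Ex\}$ with $s=3q+2n$ rows. Apply Farkas' lemma with a multiplier of minimal support, and then Cramer's rule. This shows that membership of $x^A$ is determined by the signs of the minors of $[B\mid b-Ex^A]$. Over all $A$, these minors are at most $M4^s$ polynomials of degree at most $s$ in the entries of $(B,b,E)$, of which there are at most $s^2$.

By Warren's theorem, in the form given in [13], $L\ge D$ polynomials of degree at most $s$ in $D$ variables have at most $(8esL/D)^D$ sign patterns. Hence $2^M\le(8esM4^s)^{s^2}$, and so $s=\Omega(M^{1/3})$. For large $n$ this gives $q>2^{\varepsilon^2n/40}$. ∎

### A.4 Proof of Proposition 3

Let $\omega(t)=1+t^4/24$ and
$$\kappa(x)=\int_0^\infty\omega(t)e^{-xt}\,dt=x^{-1}+x^{-5}.$$
On pairs $(a,z)$ with $a>0$ and $\|z\|^2\le a$, define

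$$K\big((a,z),(a',z')\big)=\kappa\big(a+a'-\tfrac32\langle z,z'\rangle\big).$$

The argument of $\kappa$ is at least $(a+a')/4$. The kernel $K$ is positive semidefinite, because it is a mixture of the kernels $e^{-at}e^{-a't}e^{3t\langle z,z'\rangle/2}$. Let $\Phi$ be a map into a Hilbert space whose inner products are given by $K$. For $S\ne\emptyset$ write $\Phi(S)=\Phi(v(S),z_S)$, and note that $\langle z_S,z_T\rangle=v(S\cap T)$.

**Lemma 1** *In a proportional RUM there is a vector $F$ with $\langle F,\Phi(S)\rangle=g(S)/v(S)$ for all $S\ne\emptyset$, and with $\|F\|\le Cg(A)$ whenever $0<v(A)\le2$.*

**Proof:** Take $\sigma$ from Proposition 1 and put $M(t)=E[\sigma\wedge t]$. Since $\sigma\wedge t\le\sigma\wedge\tau_A+t\,1\{\tau_A\le\sigma\}$, every non-empty $A$ satisfies

$$M(t)\le(1+t\,v(A))\,g(A).\tag{7}$$

The processes $Z_S(t)=e^{v(S)t}1\{\tau_S>t\}$ are martingales that start at one. For real coefficients $b=(b_S)$ put
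$$Y_b=\sum_Sb_SZ_S,\qquad\bar b=\sum_Sb_S,\qquad J_b(t)=E\int_0^{\sigma\wedge t}Y_b(u)^2\,du.$$
Let $b^j$ agree with $b$ on the sets that contain $j$ and vanish elsewhere.

The martingale $Y_b$ has finite variation and is bounded on bounded intervals. When clock $j$ rings, it jumps by $-Y_{b^j}(\tau_j-)$, and $Y_{b^j}$ is zero from then on. Taking the expected sum of squared jumps gives
$$E\big(Y_b(\sigma\wedge u)-\bar b\big)^2=\sum_jv_jJ_{b^j}(u).$$
The inequality $y^2\le3\bar b^2+\frac32(y-\bar b)^2$ now yields

$$J_b(t)\le3M(t)\,\bar b^2+\frac32\int_0^t\sum_jv_jJ_{b^j}(u)\,du.$$

Iterate this inequality, using that $M$ is non-decreasing and that
$$\sum_{j_1,\dots,j_k}v_{j_1}\cdots v_{j_k}\Big(\sum_{S\ni j_1,\dots,j_k}b_S\Big)^2=\sum_{S,T}b_Sb_T\,v(S\cap T)^k.$$
For fixed $b$ and $t$, the remainder after $k$ steps is $O\big((\frac32t\,v(N))^k/k!\big)$, which tends to zero. Therefore

$$J_b(t)\le3M(t)\sum_{S,T}b_Sb_T\,e^{3t\,v(S\cap T)/2}.\tag{8}$$

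By Fubini's theorem,
$$\frac{g(S)}{v(S)}=\int_0^\infty e^{-v(S)t}\,E\int_0^{\sigma\wedge t}Z_S(u)\,du\,dt.$$
Given coefficients $c_S$, set $b_S(t)=c_Se^{-v(S)t}$. Two applications of Cauchy–Schwarz, with (8) in between, give

$$\Big|\sum_Sc_S\frac{g(S)}{v(S)}\Big|\le\int_0^\infty\sqrt{M(t)J_{b(t)}(t)}\,dt\le\Big(3\int_0^\infty\frac{M(t)^2}{\omega(t)}\,dt\Big)^{1/2}\Big\|\sum_Sc_S\Phi(S)\Big\|.$$

By (7), the first factor on the right is finite, and it is at most $Cg(A)$ when $v(A)\le2$. Thus $\Phi(S)\mapsto g(S)/v(S)$ extends to a linear functional on the span of these vectors with the stated norm. Let $F$ represent it. ∎

**Proof of Proposition 3:** We may assume that a central set $A$ exists, and we put $\gamma=g(A)$. By (2), every central $S$ has $\gamma/4\le g(S)\le4\gamma$. Let $a=1+6\varepsilon$ and $G(z)=\langle F,\Phi(a,z)\rangle$.

For central $S$, the quantity $\|\Phi(a,z_S)-\Phi(S)\|^2$ is a second difference of $\kappa$. Its step is $a-v(S)\le12\varepsilon$ and its arguments are at least $v(S)/2\ge\frac14$, so it is at most $C\varepsilon^2$. Together with Lemma 1 and $|v(S)-1|\le6\varepsilon$, this gives

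$$|g(S)-G(z_S)|\le C\varepsilon\gamma.\tag{9}$$

Expanding $\kappa$ gives $K((a,z),(a,z'))=\sum_{k\ge0}\kappa_k\langle z,z'\rangle^k$, where
$$0<\kappa_ka^k\le\binom{k+4}4\Big(\frac34\Big)^k.$$
So the vectors $\Phi(a,z)$ have the same inner products as the sequences $(\sqrt{\kappa_k}\,z^{\otimes k})_{k\ge0}$. Hence there are symmetric tensors $H_k$ with $\sum_k\|H_k\|^2\le1$, in the Euclidean norm, such that

$$G(z)=\|F\|\sum_{k\ge0}\sqrt{\kappa_k}\,\langle H_k,z^{\otimes k}\rangle\qquad(\|z\|^2\le a).\tag{10}$$

Define $\Gamma_0$ by $u^\top\Gamma_0u=\sum_{k\ge1}\|H_ku\|^2$, where $H_ku$ is the contraction in one index. Then $\operatorname{tr}\Gamma_0\le1$. On the ball $\|z\|^2\le a$, the derivative of $G$ in direction $u$ has absolute value at most
$$\|F\|\sum_{k\ge1}k\sqrt{\kappa_ka^{k-1}}\,\|H_ku\|\le C\gamma\|u\|_{\Gamma_0}.$$
Integrate along the segment from $z_S$ to $z_T$, and use (9) and $\gamma\le4g(S)$. This proves (4), with $\Gamma$ an absolute constant times $\Gamma_0$. ∎

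### A.5 Proof of Theorem 3

**Proof:** It is enough to obtain a $(1-C\varepsilon)$-formulation for all small $\varepsilon$.

*Scales.* Consider the scales $s=(1+\varepsilon)^i$, $i\in\mathbb Z$. Sort the products by increasing attraction. Let $B_s$ be the longest initial segment with $v(B_s)\le2\varepsilon s$, and put
$$N_s=\{j\notin B_s:v_j<(1+\varepsilon)s\}.$$
Every $j\notin B_s$ has $nv_j>2\varepsilon s$, so

$$\sum_s|N_s|=O\big(n\,\varepsilon^{-1}\log(n/\varepsilon)\big).\tag{11}$$

Each non-empty $S$ satisfies $s\le v(S)<(1+\varepsilon)s$ for one scale. For this scale, $S\subset B_s\cup N_s$ and $N_s\ne\emptyset$.

Fix a scale with $N_s\ne\emptyset$, rescale so that $s=1$, and write $B=B_s$. Call $T$ a *target* if $B\subset T\subset B\cup N_s$ and $1\le v(T)\le1+3\varepsilon$. If $S$ belongs to this scale, then $S\cup B$ is a target, and (2) gives

$$\pi(S\cup B)\ge\pi(S)/(1+2\varepsilon).\tag{12}$$

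*Cells.* Take $\Gamma$ from Proposition 3. Let $u_1,\dots,u_h$ be orthonormal eigenvectors for all its eigenvalues above $\varepsilon^2$, and let $I=\{j\in N_s:\Gamma_{jj}>\varepsilon^2\}$. Both $h$ and $|I|$ are at most $C/\varepsilon^2$.

Divide $N_s\setminus I$ into classes. The class $G_0$ contains the products with $v_j\le\varepsilon$. For $l\ge1$, the class $G_l$ contains those with $\varepsilon(1+\varepsilon)^{l-1}<v_j\le\varepsilon(1+\varepsilon)^l$. There are $O(\varepsilon^{-1}\log(1/\varepsilon))$ classes.

A *cell* consists of the vectors $x\in[0,1]^n$ that equal one on $B$, vanish outside $B\cup N_s$, have prescribed binary values on $I$, and satisfy

$$1\le v\cdot x\le1+3\varepsilon,\qquad x(G_l)=n_l\ \ (l\ge1),\qquad k_i\varepsilon\le\langle u_i,z(x)\rangle\le(k_i+1)\varepsilon\ \ (i\le h),$$

for prescribed integers $n_l$ and $k_i$. The indicator of every target lies in a cell.

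In a non-empty cell we have $0\le n_l\le2/\varepsilon$. Since $\|z(x)\|^2\le2$, we also have $\sum_i|k_i|\le\sum_ik_i^2\le4/\varepsilon^2+2h$. At most $2^{2h+R}$ vectors in $\mathbb Z^h$ have $\ell_1$-norm at most $R$. There are therefore $2^{O(1/\varepsilon^2)}$ non-empty cells. Any two points of one cell satisfy

$$\|z(x)-z(x')\|_\Gamma^2\le\varepsilon^2\operatorname{tr}\Gamma+\varepsilon^2\|z(x)-z(x')\|^2\le C\varepsilon^2.\tag{13}$$

Prune each cell as follows. Whenever no point of the cell has $x_j=1$, impose $x_j=0$, and repeat until nothing changes. Discard the cell if it becomes empty. Pruning removes no indicator of a target.

*Rounding.* Let $x$ belong to a cell. While some class has two fractional coordinates, move them along a line until one becomes integral, choosing the direction at random so that the mean change is zero. The line preserves $x(G_l)$ in a class with $l\ge1$, and it preserves $\sum_{j\in G_0}v_jx_j$ in $G_0$. At most one fractional coordinate remains, and it lies in $G_0$. Round it without bias, and let $U$ be the resulting set.

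The total attraction changes by at most $\varepsilon\,v\cdot x+\varepsilon\le3\varepsilon$, so $U$ is always central. Each increment $d$ has at most two non-zero entries. Hence $d^\top\Lambda d\le2\sum_j\Lambda_{jj}d_j^2$ for every positive semidefinite $\Lambda$. Orthogonality of martingale increments gives

$$E\|1_U-x\|_\Lambda^2\le2\sum_j\Lambda_{jj}\,x_j(1-x_j).\tag{14}$$

The fractional coordinates lie in $N_s\setminus I$. Taking $\Lambda_{ij}=\sqrt{v_iv_j}\,\Gamma_{ij}$ therefore gives

$$E\|z_U-z(x)\|_\Gamma^2\le2\varepsilon^2\,v\cdot x\le4\varepsilon^2.\tag{15}$$

*Sales in a cell.* For each cell $P$, use (15) to choose a central set $T_P$ with $\|z_{T_P}-z(x^0)\|_\Gamma\le2\varepsilon$ for some $x^0\in P$. Define
$$Y_P=\big\{\big(g(T_P)\,v_jx_j\big)_{j\in N}:x\in P\big\}.$$
If $T$ is a target with $1_T\in P$, then (4) and (13) show that a point of $Y_P$ dominates $(1-C\varepsilon)\pi(T)$.

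Conversely, fix $p\ge0$ and put $r_j=p_jv_j$. Let $x$ maximize $r\cdot x$ over $P$, with value $\rho$, and round $x$ to $U$. Pruning ensures that $r_j\le\rho$ whenever $x_j>0$. We have $Er(U)=\rho$, and (14) with $\Lambda=rr^\top$ gives $E[r(U)^2]\le3\rho^2$. By (4), (13), (15) and Cauchy–Schwarz,

$$R^*(p)\ge E[r(U)g(U)]\ge g(T_P)\,E\big[r(U)\big(1-C\varepsilon-\|z_U-z_{T_P}\|_\Gamma\big)\big]\ge(1-C'\varepsilon)\,g(T_P)\,\rho.$$

Proposition 2 now shows that $(1-C'\varepsilon)Y_P\subset X$.

*The formulation.* Let $Y$ be the convex hull of the polytopes $Y_P$ over all cells and scales, and put
$$Q=\{x:0\le x\le(1-C'\varepsilon)y\text{ for some }y\in Y\}.$$
Then $Q\subset X$. By (12) and the domination of targets, $(1-C\varepsilon)X\subset Q$. A cell at scale $s$ needs $O(|N_s|+\varepsilon^{-2})$ inequalities. The theorem of Balas and (11) give the stated size. ∎

### A.6 Proof of Theorem 4

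For a graph and a set $W$ of its vertices, let $\alpha(W)$ be the largest size of a stable set within $W$. We use the following case of Main Theorem 4 of Pelleriti and Pokutta [14].

*There are $c>0$ and $\Delta$ such that, for every sufficiently large $k$, some graph on $k$ vertices with maximum degree at most $\Delta$ has the following property. Suppose that $P\subset\mathbb R^k$ contains the indicators of all stable sets, and that $u(W)\le2\alpha(W)$ for all $u\in P$ and all $W$. Then every linear or semidefinite formulation with image $P$ has size at least $e^{ck}$.*

We need an additive version. Choose a constant $\delta>0$ so small that, for large $k$, at most $e^{ck/2}$ vertex sets have size at most $3(\Delta+1)\delta k$. Suppose that $P$ contains the stable sets and satisfies

$$u(W)\le\alpha(W)+3\delta k\qquad\text{for all }u\in P\text{ and all }W.\tag{16}$$

Add the inequalities $u(W)\le\alpha(W)$ for the small sets $W$ just counted. Every other set has $\alpha(W)\ge|W|/(\Delta+1)\ge3\delta k$, so the cited theorem applies to the result. Thus $P$ itself requires size $2^{\Omega(k)}$.

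For $u\in\{0,1\}^k$, let $e(u)$ be the number of edges inside its support and $\operatorname{cut}(u)$ the number leaving it. If $d$ is the degree vector, then $2e(u)=d\cdot u-\operatorname{cut}(u)$.

**Lemma 2** *There are constants $\eta>0$ and $L\in\mathbb N$, depending only on $\Delta$ and $\delta$, with the following property. For $\ell=Lk$ and $h=\eta\sqrt k$, there are $R\in[-\Delta,\Delta]^{\ell\times k}$ and $b\in[-h,h]^\ell$ such that*

$$\Big|\frac{2h}\ell\sum_{i=1}^\ell|R_i\cdot u+b_i|-h^2-\operatorname{cut}(u)\Big|\le\delta k\qquad\text{for all }u\in\{0,1\}^k.$$

**Proof:** Generate the rows independently. For row $i$, orient each edge independently and uniformly, and let $R_{ij}$ be the outdegree of $j$ minus its indegree. Choose $b_i$ independently and uniformly in $[-h,h]$. For fixed $u$, the variable $\xi=R_i\cdot u$ is a sum of $\operatorname{cut}(u)\le\Delta k$ independent signs. Integrating over $b_i$ gives
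$$2h\,E|\xi+b_i|=h^2+E\xi^2-E\big((|\xi|-h)^+\big)^2.$$
Here $E\xi^2=\operatorname{cut}(u)$. The last term is at most $E\xi^4/h^2\le3\Delta^2k/\eta^2$, which is at most $\delta k/2$ for large $\eta$.

The variable $|\xi+b_i|/\sqrt k$ is subgaussian, with a parameter that depends only on $\Delta$ and $\eta$. The average of $\ell$ copies therefore misses its mean by more than $\delta/(4\eta)$ with probability at most $2e^{-c'\ell}$, where $c'=c'(\Delta,\delta)>0$. Choose $L$ to make this less than $2^{-k}$, and take a union bound over $u$. ∎

**Proof of Theorem 4:** For binary $u$ and $y\in\{0,1\}^\ell$, let
$$q(u,y)=\frac{2h}\ell\sum_i(2y_i-1)(R_i\cdot u+b_i)-h^2=q_0(u,y)+\frac{4h}\ell\,y^\top Ru,$$
where $q_0$ is affine. By Lemma 2,

$$\big|\max_yq(u,y)-\operatorname{cut}(u)\big|\le\delta k,\qquad|y^\top Ru|\le\sum_i|R_i\cdot u|\le C_1k^{3/2},\qquad|q_0(u,y)|\le C_1k,\tag{17}$$

where $C_1$ depends only on $\Delta$ and $\delta$.

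*The model.* Take one product for each vertex, one for each row, and one further product $*$. Thus $n=k+\ell+1$, and we set all $v_j=1$. For an offer set $S$, let $u$ and $y$ indicate the vertex and row products that are closed. Let $V=\lambda n$, where the constant $\lambda\ge4$ is chosen below. Put

$$D=V-|S'|,\qquad\theta=\frac2{3\Delta V(V-1)(V-2)},\qquad g(S)=\frac1D+\theta\,y^\top Ru.\tag{18}$$

The first term alone is a logit model. For $i=n-|T|$, its quantities in Proposition 1 are
$$m_0(T)=\frac{i!}{V(V-1)\cdots(V-i)},\qquad m_0^+(T)=(V-i)\,m_0(T).$$
The second term of (18) changes $m(T)$ only when $T'$ consists of one row product and one vertex product. The change is then at most $m_0(T)/3$ in absolute value. Since $V-i\ge2|T|$,
$$0<|T|\,m(T)\le\tfrac43|T|\,m_0(T)\le\tfrac23m_0^+(T)\le m^+(T).$$
The construction in §A.1 therefore realizes (18) as a proportional RUM. By (17),

$$D\,g(S)=1+O(k^{-1/2}).\tag{19}$$

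*An affine estimate of $e(u)$.* Put $f=1/g(S)$. A direct calculation gives
$$\frac{D-f}{V^2\theta}=y^\top Ru\cdot\frac{(D/V)^2}{D\,g(S)}.$$
We have $1-1/\lambda\le D/V\le1$, and $|Dg(S)-1|\le1/\lambda$ for large $k$. So the last factor is within $3/\lambda$ of one. Put $\mu=2h/(\ell V^2\theta)$. By (17), we can fix $\lambda$ so that $q_0+2\mu(D-f)$ is always within $\delta k$ of $q$. With this choice, $\mu=\Theta(\sqrt k)$.

On the sets that contain $*$, the quantity $D$ equals the affine function $D(u,y)=V-\sum_ju_j-\sum_iy_i$. Define the affine functions
$$\psi_0(u,y)=\tfrac12\big(d\cdot u-q_0(u,y)\big),\qquad\psi(u,y,t)=\psi_0(u,y)+\mu\big(t-D(u,y)\big).$$
The preceding estimates give two facts.

(i) Every $S\ni*$ has $\psi(u,y,f)\ge e(u)-\delta k$.

(ii) For every binary $u$, some $S\ni*$ with this $u$ has $\psi(u,y,f)\le e(u)+\delta k$.

*Valid inequalities.* Deleting one endpoint of each edge inside the support of $u$ shows that $u(W)\le\alpha(W)+e(u)$. By (i), every $S\ni*$ therefore satisfies

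$$D(u,y)+\frac{u(W)-\psi_0(u,y)-\alpha(W)-\delta k}\mu\ \le\ f.\tag{20}$$

Substitute $u_j=1-x_j$ and $y_i=1-x_i$. The left side becomes $p^W\cdot x$ on the hyperplane $x_*=1$, for a unique $p^W\in\mathbb R^n$. Thus $p^W\cdot\pi(S)\le1$ whenever $*\in S$.

The numerator in (20) is $O(k)$ on binary vectors. So for non-empty $S$ with $*\notin S$ and large $k$,
$$p^W\cdot1_S=p^W\cdot1_{S\cup\{*\}}-p^W\cdot1_{\{*\}}=|S|+O(\sqrt k)\le2n\le1/g(S).$$
The last step uses (19) and $D\ge3n$. We conclude that $p^W\cdot x\le1$ on all of $X$.

*The reduction.* Let $Q$ be a linear or semidefinite $(1-\varepsilon)$-formulation. Let $P$ be the set of vectors $u$ obtained, by the substitution above, from the pairs $(x,t)$ with

$$t\ge0,\qquad x\in tQ,\qquad x_*=1,\qquad\psi(u,y,t)\le2\delta k.$$

Homogenizing the formulation of $Q$ gives a formulation of $P$ whose size is larger by two. Since $Q$ is bounded, $t=0$ would force $x=0$, so homogenization adds no unwanted points.

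For such a pair we have $p^W\cdot x\le t$. This reads $u(W)\le\alpha(W)+\delta k+\psi(u,y,t)$, which proves (16).

Now let $u$ be the indicator of a stable set, and choose $S$ by (ii). Since $(1-\varepsilon)\pi(S)\in Q$, the pair $x=1_S$, $t=f/(1-\varepsilon)$ satisfies $x\in tQ$. Moreover,
$$\psi(u,y,t)\le\delta k+\mu f\,\frac\varepsilon{1-\varepsilon}\le\delta k+O(\varepsilon k^{3/2}).$$
Take $k=\lfloor c_2/\varepsilon^2\rfloor$ for a sufficiently small constant $c_2>0$. The right side is then at most $2\delta k$, so $P$ contains all stable sets.

It follows that $Q$ requires size $2^{\Omega(k)}=2^{\Omega(1/\varepsilon^2)}$. Finally, $n=O(k)$, and (19) gives the comparison with the logit model. ∎

### A.7 Proof of Proposition 4

**Proof:** One query gives $v=\pi(N)$. Fix a scale as in §A.5, and query the non-empty sets $B\cup J$ with $J\subset N_s$ and $|J|\le d$. Let $\mathcal E$ be the span of their vectors $\Phi(B\cup J)$. We claim that $d=d(\varepsilon)$ can be chosen so that

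$$\operatorname{dist}(\Phi(T),\mathcal E)\le\varepsilon\quad\text{for all central }T\text{ with }B\subset T\subset B\cup N_s.\tag{21}$$

If $v(B)<\varepsilon$, then every product outside $B$ has $v_j>\varepsilon$. In that case $T$ is itself queried once $d\ge2/\varepsilon$.

Otherwise put $S=T\setminus B$. In the complexified Hilbert space, define
$$\Psi(\zeta)=\sum_{J\subset S}\zeta^{|J|}(1-\zeta)^{|S\setminus J|}\,\Phi(B\cup J).$$
Then $\Psi(1)=\Phi(T)$, and the Taylor coefficients of $\Psi$ at zero of order at most $d$ lie in $\mathcal E$. The integral formula for $\kappa$ gives
$$\|\Psi(\zeta)\|^2=\int_0^\infty\omega(t)e^{-v(B)t/2}\prod_{j\in S}\Big(|1-\zeta|^2+2\big(\operatorname{Re}\zeta-|\zeta|^2\big)e^{-v_jt}+|\zeta|^2e^{-v_jt/2}\Big)dt.$$
Each factor is non-negative and at most $1+2(|\zeta|^2-\operatorname{Re}\zeta)(1-e^{-v_jt})$. On the disc $|\zeta-\frac12|^2<\frac14+\frac\varepsilon{16}$, the product is therefore at most $e^{\varepsilon t/4}$. Hence $\|\Psi\|^2\le\kappa(\varepsilon/4)$ on this disc.

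Let $\chi$ be the Möbius map from the unit disc onto this disc with $\chi(0)=0$ and $\chi(\rho)=1$ for some $\rho\in(0,1)$. The number $\rho$ depends only on $\varepsilon$. The Taylor coefficients of $\Psi\circ\chi$ of order at most $d$ lie in the complexification of $\mathcal E$. By Cauchy's estimate,
$$\operatorname{dist}(\Phi(T),\mathcal E)\le\sqrt{\kappa(\varepsilon/4)}\ \frac{\rho^{d+1}}{1-\rho}.$$
This proves (21).

The orthogonal projection $\hat F$ of $F$ onto $\mathcal E$ is found by solving the Gram system whose right side consists of the queried values $g/v$. It satisfies $\|\hat F\|\le\|F\|$. By (21), estimate (9) remains valid with $\hat F$ in place of $F$ on the sets in (21). These are the only sets to which §A.5 applies (4).

The tensors $H_k$ for $\hat F$ are read from the Taylor series of an explicit finite sum of kernels. Truncating (10) at degree $O(\log(1/\varepsilon))$ adds an error of at most $\varepsilon\|F\|$. This gives a computable matrix $\Gamma$ for which (4) holds on the required sets.

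The cells are enumerated and pruned by linear programming. To find $T_P$, round a point $x^0\in P$, choosing at each step a direction that does not increase
$$\|z(x)-z(x^0)\|_\Gamma^2+2\sum_j\Gamma_{jj}v_jx_j(1-x_j).$$
Such a direction exists by the argument for (14). One further query gives $g(T_P)$. For fixed $\varepsilon$, the numbers of scales, cells and queries are all polynomial in $n$. ∎
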